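# Minimal Models of Random Images and Percolation of Finite Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial model checking of a digital image can be performed on its minimal model modulo Compatible Path (CoPa) bisimilarity, which for clean images is often far smaller than the image. We determine when this reduction survives randomness. Consider an $n\times n$ image with 8-adjacency whose pixels are independent and identically distributed over at least three colours. Assume that some colour has probability below the percolation threshold $p_*$ of 8-adjacency, as is automatic with four or more colours. The minimal model then has $\Theta(n^2)$ points if the union of the *finite* monochromatic regions percolates in the corresponding image on $\mathbb Z^2$, and $o(n^2)$ points otherwise. If at most one colour has probability above $p_*$, the transition occurs when the most frequent colour reaches probability $1-p_*\approx0.593$. At that value the expected size is $n^2/(\log n)^{\Theta(1)}$. The core of the proof is an anti-concentration estimate for the bisimulation class of a pixel, obtained by extending patterns that the image already contains.

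## 1. Introduction

A digital image can be regarded as a symmetric closure model. Its points are the pixels, each pixel is adjacent to the eight around it, and the colours are the atomic propositions. Two pixels satisfy the same formulas of the reachability logic ICRL exactly when they are CoPa-bisimilar [CLMV22]. Such formulas can therefore be checked on the quotient of the image, its *minimal model*.

Ciancia, Groote, Latella, Massink and de Vink [CGL+26] compute this quotient by means of branching bisimilarity. In their experiments a maze of 64M pixels reduces to 7 points, and a television test pattern of over 31M pixels reduces to 945. These images are drawn, whereas the medical images that motivate the method contain noise. This raises a question: *for which distributions of the colours does minimisation shrink a random image by more than a constant factor?*

The entropy of the pixels does not decide this. CoPa-bisimilarity ignores direction, size and multiplicity, and every image in two colours has a minimal model with at most two points. With more colours, very large regions act as hubs, and equal details attached to the same hubs are identified however far apart they lie.

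**Theoretical contribution.** Let the pixels be independent and identically distributed over at least three colours, one of which has probability below $p_*$. Let $S_n$ be the size of the minimal model of the $n\times n$ image. Delete all infinite monochromatic regions from the image on $\mathbb Z^2$, and let $\theta$ be the probability that the origin lies in an infinite component of what remains. Theorem 5.1 states that, almost surely,
$$S_n=\Theta(n^2)\quad\text{if }\theta>0,\qquad\qquad S_n=o(n^2)\quad\text{if }\theta=0 .$$
The criterion covers critical colours, the boundary between the two phases, and the case, possible with 8-adjacency, in which two colours percolate at once.

The difficulty lies in the lower bound. One would like to tell two distant pixels apart by a rare pattern near one of them. However, a pattern that is cheap enough to insert may also occur, up to bisimilarity, near the other. We therefore extend collections of patterns that are *maximal* among those already present. A cheap extension then produces something new, whatever the frequencies of the patterns are.

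**Practical consequences.** If at most one colour has probability above $p_*$, minimisation gains more than a constant factor exactly when some colour has probability at least $1-p_*$ (Corollary 5.3). At equality the gain is only polylogarithmic. With two percolating colours this simple rule fails (Proposition 5.4). Finally, the expected size is linear for an arbitrary picture under independent noise, provided all colour probabilities stay bounded away from $0$ and below $p_*$ (Theorem 5.5). All results are asymptotic, and constants are not optimised.

**Related work.** The sizes reported in [CGL+26] are experimental, and we are not aware of a published estimate of $S_n$.

The closest probabilistic results concern observers that see more than bisimilarity does. Shotgun assembly of random lattice colourings [MR19, DL22] uses entire boxes of pixels. Colour refinement of random and randomly perturbed graphs [BES80, AKM24] counts neighbours. In random deterministic automata [BK16], a word determines a path. None of this information is available to CoPa-bisimilarity.

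Percolation of finite clusters was studied, for bond percolation and for a different purpose, by Grimmett, Holroyd and Kozma [GHK14]. Our $\theta$ is a version of their quantity for several colours. Two ingredients of our proof are classical: counting local modifications, as in pattern theorems [Mad99], and attaching a piece at an extremal point, as in the concatenation of lattice animals [Kla67].

Section 2 fixes notation and recalls facts from percolation. Section 3 introduces patterns that bisimilarity can read. Section 4 shows that distant pixels are rarely bisimilar. Section 5 derives the results on the size of the minimal model, and Section 6 concludes.

## 2. Preliminaries

Elements of $\mathbb Z^2$ are called *pixels*. Distances and diameters are taken in the maximum norm, and pixels at distance 1 are *adjacent*. Paths and connectedness refer to this adjacency. A *4-path* uses only horizontal and vertical steps. We put $Q_r(x)=\{y\mid |x-y|\le r\}$ and $\Lambda_n=[1,n]^2$. The *bounding box* of a finite set is the smallest rectangle containing it.

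**Definition 2.1 (Image, region).** An *image* on $X\subseteq\mathbb Z^2$ is a map $\omega:X\to\Gamma$ to a finite set of colours. A *region* is a maximal connected subset of $X$ of one colour, and an *$i$-region* is a region of colour $i$. Distinct regions are *adjacent* if they contain adjacent pixels. A *walk* is a sequence of successively adjacent regions.

**Definition 2.2 (Bisimilar regions).** *Bisimilarity* is the largest symmetric relation on the regions of an image such that related regions have the same colour, and every neighbour of one is related to a neighbour of the other.

**Lemma 2.3.** *Two pixels of a finite image are CoPa-bisimilar if and only if their regions are bisimilar.*

*Proof.* By [CGL+26, Section 4.2], CoPa-bisimilarity is branching bisimilarity in the following transition system. Each pixel has a loop labelled by its colour. Adjacent pixels are joined by $\tau$-transitions if their colours agree, and by $\mathtt{ch}$-transitions otherwise.

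The regions are the strongly connected components of the $\tau$-transitions, and no $\tau$-transition leaves a region. Contracting the regions preserves branching bisimilarity and yields a system without $\tau$-transitions. There, branching bisimilarity is ordinary bisimilarity. ∎

For a finite connected set $Y$, let $\partial Y$ consist of the pixels that are adjacent to $Y$ and lie in the infinite component of $\mathbb Z^2\setminus Y$. Every path from $Y$ to that component meets $\partial Y$. Moreover,
$$\partial Y\text{ is connected.}\tag{2.1}$$
This is [Tim13, Lemma 2], since the cycle space of the 8-adjacency graph is generated by triangles.

**Definition 2.4 (Random image).** Let $\omega$ be an image on $\mathbb Z^2$ whose pixels are independent, each having colour $i$ with probability $p_i>0$. Put $\eta=\min_i p_i$. We write $S_n$ for the number of CoPa-classes of $\omega|\Lambda_n$.

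Let $F(x)$ be the connected component of $x$ in the union of the finite regions of $\omega$, with $F(x)=\emptyset$ if the region of $x$ is infinite. Put
$$\theta(u)=\mathbb P(|F(0)|\ge u),\qquad \theta=\mathbb P(|F(0)|=\infty).$$

Let $p_*$ be the threshold of site percolation with 8-adjacency. A colour $i$ is *subcritical*, *critical* or *supercritical* according as $p_i<p_*$, $p_i=p_*$ or $p_i>p_*$. The threshold for 4-paths is $1-p_*$ [Rus81, Kes82]. It is proved that $0.32<p_*<1/2$ [Wie95, BE96], and numerically $p_*\approx0.4073$ [Zif11]. Our standing assumption is the following.

> **(H)** There are at least three colours, and at least one is subcritical.

The second condition is automatic for four or more colours. It is automatic for three if $p_*>1/3$, as the numerical value indicates, but we do not use that inequality.

The letters $c,C,\gamma$ denote positive constants depending only on the probabilities $p_i$, and $c,C$ may change between occurrences. We use two standard facts on planar site percolation [Rus81, Kes82].

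**(P1)** Each of the following events has probability at most $Ce^{-cu}$:

- for subcritical $i$, that $x$ lies in an $i$-region of diameter at least $u$;
- for supercritical $i$, that $x$ lies on a 4-path of diameter at least $u$ avoiding colour $i$;
- for supercritical $i$, that $x$ lies in a finite $i$-region of diameter at least $u$.

**(P2)** In site percolation with parameter $p_*$, the probability that $x$ lies in an open connected set of diameter at least $u\ge2$ is between $u^{-C}$ and $Cu^{-\gamma}$, where $\gamma\le1$.

Thus, almost surely, only supercritical colours have infinite regions. Also
$$\mathbb P(\text{the region of }x\text{ is finite and has diameter}\ge u)\le Cu^{-\gamma}.\tag{2.2}$$
If no colour is critical, the bound in (2.2) improves to $Ce^{-cu}$.

**Lemma 2.5.** *Let $\Lambda$ be a square with more than $L$ rows that contains no 4-path of diameter at least $L$ avoiding colour $i$. Then $\omega|\Lambda$ has exactly one $i$-region of diameter at least $L$. This region crosses lengthwise every strip of $L+1$ consecutive rows or columns.*

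*Proof.* No such strip has a transverse 4-crossing avoiding $i$. By planar duality it has a lengthwise crossing of colour $i$. A horizontal and a vertical crossing of a rectangle meet or are adjacent, so all these crossings lie in one region. Any $i$-region of diameter at least $L$ crosses some strip transversely, and hence is that region. ∎

## 3. Codes and Stamps

In this section we construct many small pictures that bisimilarity can distinguish. Fix three distinct colours and call them $0,1,2$.

**Definition 3.1 (Island, code).** An *island* of an image is a connected component of its set of pixels of colour different from $0$. A region in an island is *hidden* if it is adjacent to no 0-region.

For a region $U$ in an island, let $d(U)\in\mathbb N\cup\{\infty\}$ be the least length of a walk within the island from $U$ to a hidden 1-region. The *code* of the island is
$$\{d(U)\mid U\text{ is a hidden 2-region of the island}\}.$$

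Colour, hiddenness and $d$ are preserved by bisimilarity. If two islands contain bisimilar regions, then by matching walks every region of either is bisimilar to a region of the other. So their codes agree. Consequently,
$$\text{the islands adjacent to bisimilar 0-regions have the same set of codes.}\tag{3.1}$$

For $m\ge1$ and $A\subseteq[1,m]$, the *word* of $A$ is the following picture. Place $2m$ blocks of $3\times3$ pixels in a row, coloured $2,1,2,1,\dots$. Recolour the centre of the first block with $1$. For each $i\in A$, recolour the centre of block $2i$ with $2$.

When surrounded by colour $0$, a word is an island whose hidden regions are the recoloured centres. Its code is $\{2i+1\mid i\in A\}$. These $2^m$ codes form the *library* $\mathcal L_m$.

**Definition 3.2 (Stamp).** An *$\ell$-stamp* is a rectangle of width $6m+2$ and height $4\ell+1$ containing $\ell$ words, one above the other, separated and surrounded by pixels of colour $0$. These 0-pixels form its *frame*. Its area is at most $40m\ell$. Its *corner* is its lower left pixel.

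**Example 3.3.** For $m=2$, the following 1-stamp carries the code $\{5\}$.

```
0 0 0 0 0 0 0 0 0 0 0 0 0 0
0 2 2 2 1 1 1 2 2 2 1 1 1 0
0 2 1 2 1 1 1 2 2 2 1 2 1 0
0 2 2 2 1 1 1 2 2 2 1 1 1 0
0 0 0 0 0 0 0 0 0 0 0 0 0 0
```

An island can be very large, so we need a local version of (3.1). Let $R$ be a finite 0-region of an image $\omega$ on $\mathbb Z^2$. An *inner island* of $R$ is an island adjacent to $R$ that lies in a finite component of $\mathbb Z^2\setminus R$. Let $\operatorname{In}(R)$ be the set of those codes in $\mathcal L_m$ that are codes of inner islands of $R$.

**Lemma 3.4.**

1. *The inner islands of $R$, and all pixels adjacent to them, lie in the bounding box of $R$. Hence $\operatorname{In}(R)$ is determined by $R$ and the colours in that box, and $|\operatorname{In}(R)|\le(\operatorname{diam}R)^2$.*
2. *Let a square $\Lambda$ contain finite 0-regions $R,R'$ and all pixels adjacent to them. If $R$ and $R'$ are bisimilar in $\omega|\Lambda$, then $|\operatorname{In}(R)\setminus\operatorname{In}(R')|\le1$.*

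*Proof.* A pixel outside $R$ that is not strictly inside the bounding box belongs to the infinite component of $\mathbb Z^2\setminus R$. This gives (1).

For (2), an island of $\omega|\Lambda$ adjacent to $R'$ either is inner or meets $\partial R'$. By (2.1), only one island meets $\partial R'$. Now apply (3.1). ∎

Next we show that a large region is unlikely to be bisimilar to a much smaller one.

**Lemma 3.5.** *There is $\delta\in(0,1)$ such that, for every large $D$ and every pixel $z$, the following holds outside an event $W_D(z)$ of probability at most $\exp(-D^{1/3})$. If $\Lambda\supseteq Q_{2D}(z)$ is a square, and the region of $z$ in $\omega|\Lambda$ is bisimilar to a region of diameter at most $D^\delta$, then the region of $z$ in $\omega$ is contained in $Q_D(z)$.*

*Proof.* Condition on the colour of $z$. For this proof only, name the colours so that this colour is $0$. Take $m=\lfloor\log D/(80\log(1/\eta))\rfloor$, so that $\eta^{40m}\ge D^{-1/2}$. Tile the plane by rectangles of the shape of a 1-stamp, one of which has its corner at $z$.

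Reveal the tile of $z$. As long as possible, reveal a new tile containing a pixel of $Q_D(z)$ that is adjacent to the region of $z$ in the revealed part. All revealed tiles lie in $Q_{2D}(z)$. If the region of $z$ in $\omega$ leaves $Q_D(z)$, at least $D/(8m)$ tiles are revealed.

Given the past, each new tile equals a prescribed 1-stamp with probability at least $D^{-1/2}$. In that case its frame joins the region of $z$. Let $W_D(z)$ be the event that at least $D/(8m)$ tiles are revealed and some 1-stamp does not occur among them. Then
$$\mathbb P(W_D(z))\le2^m(1-D^{-1/2})^{D/(8m)-1}\le\exp(-D^{1/3}).$$

Suppose $W_D(z)$ fails and the region of $z$ leaves $Q_D(z)$. Then the region of $z$ in $\omega|\Lambda$ is adjacent to islands with $2^m$ different codes. A region of diameter at most $D^\delta$ is adjacent to at most $(D^\delta+3)^2$ islands. This is less than $2^m$ if $\delta$ is small, and (3.1) finishes the proof. ∎

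## 4. Bisimilarity of Distant Pixels

From now on colour $0$ is subcritical. Let $K$ be a large integer, and choose $m$ such that $M=2^m$ satisfies $K^3\le M<2K^3$. Put
$$\lambda=|\Gamma|/\eta,\qquad b=\lceil160\log_2\lambda\rceil,\qquad j=3b+8,\qquad V=K^{bj+6}.$$
Since $m\le4\log_2K$, the area $\alpha$ of an $\ell$-stamp satisfies
$$\lambda^{\alpha}\le K^{b\ell}.\tag{4.1}$$
A *power of $K$* will mean $K^a$ for a positive integer $a$ independent of $K$.

Let $B_t(x)$ be the set of regions reachable from the region of $x$ by a walk of length at most $t$ that consists of finite regions. If $|F(x)|\ge V$, let $t(x)$ be the least $t\ge1$ such that the regions in $B_{t-1}(x)$ together have at least $V$ pixels. Then $t(x)\le V$, because the sets $B_t(x)$ grow strictly until they cover $F(x)$.

**Lemma 4.1.** *There are a power $s\ge V$ of $K$ and events $I_K(x)$ of probability at most $1/K$ with the following property. If $|F(x)|\ge V$ and $I_K(x)$ fails, then all regions in $B_{t(x)}(x)$ lie in $Q_s(x)$. If no colour is critical, then $\mathbb P(I_K(x))\le e^{-K}$.*

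*Proof.* Let $I_K(x)$ be the event that a finite region meeting $Q_V(x)$ has diameter greater than $s_1$, or a finite region meeting $Q_{2s_1}(x)$ has diameter greater than $s/2$. By (2.2), we can choose powers $s_1>V$ and then $s\ge4s_1$ of $K$ that give the stated probabilities.

Let $t=t(x)$, and put $B_{-1}(x)=\emptyset$. The union of $B_{t-2}(x)$ is empty, or is a connected set of fewer than $V$ pixels containing $x$. So the regions in $B_{t-1}(x)$ meet $Q_V(x)$. If $I_K(x)$ fails, the regions in $B_t(x)$ therefore meet $Q_{2s_1}(x)$, and lie in $Q_s(x)$. ∎

### 4.1. Anti-concentration

Fix $x$ and put $Q=Q_{2s}(x)$. We first exclude images in which a small modification can create an unusually large region.

**Definition 4.2 (Tame image).** An image $\omega$ is *tame* if every image obtained from it by recolouring at most $\sqrt K$ pixels of $Q$, including $\omega$ itself, satisfies:

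- **(T1)** only supercritical colours have infinite regions;
- **(T2)** every 0-region, and every finite region of a supercritical colour, has diameter at most $K$ if its bounding box meets $Q$.

For the random image, (T1) holds almost surely. By (P1), condition (T2) fails with probability at most $C|Q|e^{-cK}$. Prescribing the colours of $k$ given pixels increases a probability by a factor of at most $\eta^{-k}$. Summing over all modifications gives, for large $K$,
$$\mathbb P(\omega\text{ is not tame})\le(1+\lambda|Q|)^{\sqrt K}\,C|Q|e^{-cK}\le e^{-\sqrt K}.\tag{4.2}$$

Fix $t\ge1$ and a family $\mathcal T$ of subsets of $\mathcal L_m$ that is closed under taking subsets. The next definition says that $\mathcal T$ describes, up to a small error, the sets of codes seen from $x$.

**Definition 4.3 (Fitting).** Let $E(t,\mathcal T)$ be the set of tame images that satisfy:

- **(E1)** the regions in $B_{t-1}(x)$ together have at least $V$ pixels, and those in $B_t(x)$ lie in $Q_s(x)$;
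- **(E2)** $\operatorname{In}(R)\in\mathcal T$ for every 0-region $R\in B_t(x)$;
- **(E3)** for every $\sigma\in\mathcal T$ there is a 0-region $R\in B_t(x)$ with $|\sigma\setminus\operatorname{In}(R)|\le2$.

We show that $E(t,\mathcal T)$ is unlikely, whatever $\mathcal T$ is. The first lemma below provides many ways to destroy (E2). The second shows that the place of such a modification can be recovered.

A stamp placed in the plane is *useful* for $\omega$ if it avoids $x$ and one of the following holds:

- **(a)** it meets a region in $B_{t-1}(x)$, and its set of codes is not in $\mathcal T$;
- **(b)** it is adjacent to, and lies strictly to the right of, a 0-region $R\in B_t(x)$, and the union of $\operatorname{In}(R)$ with its set of codes is not in $\mathcal T$.

We only use stamps with at most $j$ words. For large $K$ these have diameter at most $K$. Under (E1), the useful ones therefore lie in $Q_{s+K+1}(x)$.

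**Lemma 4.4.** *There is $\ell\in\{3,j\}$, depending only on $\mathcal T$, such that every $\omega\in E(t,\mathcal T)$ has $K^{b\ell+3}$ useful $\ell$-stamps at mutual distances greater than $3K$.*

*Proof.* We distinguish two cases.

*Case I: some $j$-element subset of $\mathcal L_m$ is not in $\mathcal T$.* Take $\ell=j$, and take a stamp carrying this subset. It satisfies (a) whenever its corner lies in a region in $B_{t-1}(x)$. This gives at least $V=K^{b\ell+6}$ corners.

*Case II: all $j$-element subsets of $\mathcal L_m$ are in $\mathcal T$.* Take $\ell=3$. For each inclusion-maximal $\sigma\in\mathcal T$, choose a region $R_\sigma$ as in (E3). By (T2) and Lemma 3.4 we have $|\operatorname{In}(R_\sigma)|\le K^2$. Hence $|\sigma|\le K^2+2<M$.

Choose a 3-stamp carrying the codes in $\sigma\setminus\operatorname{In}(R_\sigma)$ and at least one code outside $\sigma$. Place its corner immediately to the right of a rightmost pixel of $R_\sigma$. By maximality of $\sigma$, it satisfies (b).

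Every $j$-element subset of $\mathcal L_m$ lies in some maximal $\sigma$, so it has at least $j-2$ elements in $\operatorname{In}(R_\sigma)$. One region accounts in this way for at most $K^{2(j-2)}M^2$ subsets. The number of distinct regions $R_\sigma$, and hence of distinct corners, is therefore at least
$$\frac{\binom Mj}{K^{2(j-2)}M^2}\ \ge\ j^{-j}\Big(\frac M{K^2}\Big)^{j-2}\ \ge\ j^{-j}K^{b\ell+6}.$$

In both cases, discard the corners in $Q_K(x)$ and greedily select corners at mutual distances greater than $5K$. This loses a factor $O(K^2)$, and leaves at least $K^{b\ell+3}$ stamps for large $K$. ∎

For a set $J$ of disjoint placed stamps, let $\omega^J$ be the result of painting them onto $\omega$. Call a finite 0-region $R$ *violating* if $\operatorname{In}(R)\notin\mathcal T$.

**Lemma 4.5.** *Let $\omega\in E(t,\mathcal T)$. Let $J$ be a non-empty set of useful stamps, at mutual distances greater than $3K$ and of total area at most $\sqrt K$. Then in $\omega^J$ some walk of finite regions leads from the region of $x$ to a violating region. For every shortest such walk, each pixel of its last region is within distance $2K+2$ of a stamp in $J$.*

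*Proof.* Conditions (T1) and (T2) hold in $\omega^J$. Its regions are of three kinds:

- A *host* is a 0-region containing the frame of a stamp. Hosts are finite by (T1).
- An *enclosed* region lies in a word of a stamp. It is adjacent only to enclosed regions and to a host.
- A *remnant* is disjoint from the stamps. It is contained in a region of $\omega$, its *origin*.

A remnant that is smaller than its origin is adjacent to a recoloured pixel, and hence to a frame. Therefore:

> $(*)$ A remnant smaller than its origin has colour different from $0$, and is adjacent to a stamp and to its host.

*Every host is violating.* The words of a stamp are inner islands of its host, which settles case (a). In case (b), the host contains $R$. No stamp meets the bounding box of $R$, since the stamp in question lies to its right and the others are too far away. By Lemma 3.4, the inner islands of $R$ are inner islands of the host, with unchanged codes. As $\mathcal T$ is closed under subsets, the host is violating.

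*Some host is reached in at most $t$ steps.* Choose a stamp in $J$. Let $U_0,\dots,U_e$ be a walk of finite regions of $\omega$ from the region of $x$ to the region named in (a) or (b). We may take $e\le t-1$ in case (a) and $e\le t$ in case (b).

The region $U_e$ is not a remnant. Let $U_i$ be the first region of the walk that is not a remnant. Take $v=x$ if $i=0$, and otherwise take a pixel $v\in U_i$ adjacent to $U_{i-1}$. Then $v$ lies in no word. So its region in $\omega^J$ is a host, or a remnant properly contained in $U_i$.

In the first case a host is reached in $i\le t$ steps. In the second, $(*)$ shows that a host is reached in $i+1$ steps and that $U_i$ does not have colour $0$. The latter forces $i\le t-1$, in case (a) as well as in case (b).

*Locating a stamp.* Let $R_0,\dots,R_d$ be a shortest walk as in the statement. We have just shown that $d\le t$. None of $R_0,\dots,R_{d-1}$ is a host, and $x$ lies in no stamp. Hence no region of the walk is enclosed. If $R_d$ is a host, the claim follows from (T2). Otherwise all $R_i$ are remnants, and there are two cases.

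*Case I: all their origins are finite.* The origins form a walk in $\omega$. By $(*)$, the 0-region $R_d$ equals its origin, so it belongs to $B_t(x)$ in $\omega$. By (E2) it is not violating in $\omega$. Thus $\operatorname{In}(R_d)$ has changed, and a stamp meets the bounding box of $R_d$. This box has diameter at most $K$.

*Case II: some $R_i$ has an infinite origin.* Then $R_i$ has a supercritical colour, so $i<d$. Being finite, $R_i$ is smaller than its origin. By $(*)$ it is adjacent to a stamp and to its host, so $d=i+1$ by minimality of the walk. By (T2), first $R_i$ and then $R_d$ have diameter at most $K$. Each pixel of $R_d$ is therefore within distance $2K+2$ of that stamp. ∎

**Proposition 4.6.** *For all large $K$, all $t$ and $\mathcal T$, and every colouring of $\mathbb Z^2\setminus Q$, the conditional probability of $E(t,\mathcal T)$ is at most $\exp(-K^{1/3})$.*

*Proof.* Fix the colouring outside $Q$, so that the probability space is finite. Write $E=E(t,\mathcal T)$. For each $\omega\in E$, fix a set $\Xi(\omega)$ of $N=K^{b\ell+3}$ stamps as in Lemma 4.4. Let $\alpha$ be the area of an $\ell$-stamp and let $k=\lceil K^{1/3}\rceil$. For large $K$ we have $k\alpha\le\sqrt K$.

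We claim that, for every image $\omega'$ and every $i\le k$,
$$\big|\{(\omega,J)\mid\omega\in E,\ J\subseteq\Xi(\omega),\ |J|=i,\ \omega^J=\omega'\}\big|\le(49K^2|\Gamma|^\alpha)^i.\tag{4.3}$$
We use induction on $i$. The case $i=0$ is clear.

Let $i>0$, and suppose the set in (4.3) is non-empty. Using only $\omega'$, $x$ and $\mathcal T$, choose a pixel $z$ in the last region of a shortest walk as in Lemma 4.5. For every pair $(\omega,J)$ in the set, some stamp $\xi\in J$ has its corner in $Q_{3K+2}(z)$. There are at most $49K^2$ choices for this corner, and $|\Gamma|^\alpha$ choices for the colours that $\xi$ overwrote. Together with $\omega'$, these choices determine $\xi$ and $\omega^{J\setminus\{\xi\}}$. The induction hypothesis now gives (4.3).

For $|J|=k$ we have $\mathbb P(\omega^J)\ge\eta^{k\alpha}\,\mathbb P(\omega)$. Summing over all pairs $(\omega,J)$ and using (4.3), we obtain
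$$\binom Nk\eta^{k\alpha}\,\mathbb P(E)\le(49K^2|\Gamma|^\alpha)^k .$$
Since $\binom Nk\ge(N/k)^k$, inequality (4.1) yields
$$\mathbb P(E)\le\Big(\frac{49kK^2\lambda^\alpha}N\Big)^k\le\Big(\frac{49k}K\Big)^k\le e^{-k}.\qquad∎$$

### 4.2. Comparing two pixels

We now let the surroundings of a second pixel determine the family $\mathcal T$.

**Proposition 4.7.** *There is a power $r=K^a\ge V$ such that, for all large $K$ and all $x,y$ with $|x-y|>2r$, the following holds outside an event $A_K(x,y)$ of probability at most $\exp(-K^{1/4})$. If $|F(x)|\ge V$ and $I_K(x)$ fails, then $x$ and $y$ are not CoPa-bisimilar in $\omega|\Lambda$, for any square $\Lambda\supseteq Q_r(x)\cup Q_r(y)$.*

*Proof.* Choose powers $D,D'$ of $K$ with $D^\delta\ge2s$ and $(D')^\delta\ge2D$. Put $r'=(V+1)(2D+1)$, and choose a power $r\ge2r'+2D'$ of $K$.

For $t\le V$, let $B'_t(y)$ be the set of regions reachable from the region of $y$ by a walk of length at most $t$ that consists of regions of diameter at most $2D$. These regions lie in $Q_{r'}(y)$. Define
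$$\mathcal T_t=\{\sigma\subseteq\mathcal L_m\ \mid\ |\sigma\setminus\operatorname{In}(R')|\le1\text{ for some 0-region }R'\in B'_t(y)\}.$$
This family is closed under subsets. It is determined by the colours in $Q_r(y)$, which is disjoint from $Q$.

Let $A_K(x,y)$ be the union of the following events:

- $\omega$ is not tame;
- $E(t,\mathcal T_t)$, for $1\le t\le V$;
- $W_D(z)$, for $z\in Q_{r'}(y)$;
- $W_{D'}(z)$, for $z\in Q_{s+1}(x)$.

Their number is polynomial in $K$. So (4.2), Proposition 4.6 and Lemma 3.5 give the probability bound.

Suppose that $|F(x)|\ge V$, that $I_K(x)$ and $A_K(x,y)$ fail, and that $x,y$ are CoPa-bisimilar in $\omega|\Lambda$. Put $t=t(x)$. Condition (E1) holds by Lemma 4.1. All regions in $B_t(x)$ and $B'_t(y)$ are also regions of $\omega|\Lambda$.

A walk witnessing $R\in B_t(x)$ consists of regions of diameter at most $2s\le D^\delta$. It is matched in $\omega|\Lambda$ by a walk of bisimilar regions from $y$. Inductively, each region of the matching walk contains a pixel of $Q_{r'}(y)$. By Lemma 3.5 it is then a region of $\omega$ of diameter at most $2D$. Thus $R$ is bisimilar to a member of $B'_t(y)$.

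Conversely, a walk witnessing $R'\in B'_t(y)$ consists of regions of diameter at most $(D')^\delta$, and is matched by a walk from $x$. Inductively, each region of the matching walk contains a pixel of $Q_{s+1}(x)$. By Lemma 3.5 it is a finite region of $\omega$, so it belongs to $B_t(x)$ and lies in $Q_s(x)$. Thus $R'$ is bisimilar to a member of $B_t(x)$.

By Lemma 3.4(2), the first conclusion gives (E2) for $\mathcal T_t$. The second gives (E3), since for bisimilar $R,R'$ and $\sigma$ as in the definition of $\mathcal T_t$,
$$|\sigma\setminus\operatorname{In}(R)|\le|\sigma\setminus\operatorname{In}(R')|+|\operatorname{In}(R')\setminus\operatorname{In}(R)|\le2 .$$
Hence $\omega\in E(t,\mathcal T_t)$, contradicting the failure of $A_K(x,y)$. ∎

The definitions of $I_K(x)$ and $A_K(x,y)$ commute with translations.

## 5. The Size of the Minimal Model

### 5.1. The criterion

**Theorem 5.1.** *Assume* (H). *Almost surely $\limsup_n S_n/n^2\le\theta$. If $\theta>0$, there is $c>0$ such that almost surely $\liminf_n S_n/n^2\ge c$.*

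*Proof.* *Upper bound.* Put $w=\lceil\log^2n\rceil$. By (P1) and Lemma 2.5, with probability $1-o(n^{-2})$ each supercritical colour has exactly one region of diameter at least $w$ in $\omega|\Lambda_n$. Call it the *giant* of that colour, and assume that this event occurs.

Let $u\le w$. Consider a pixel $x$ with $|F(x)|<u$ at distance more than $2w$ from the complement of $\Lambda_n$. If $F(x)$ is empty, then $x$ lies in a giant. Otherwise every pixel outside $F(x)$ and adjacent to it lies in an infinite region of $\omega$, and hence in a giant.

Define the *shape* of $x$ to be the set $F(x)$, together with the colours of its pixels and of their neighbours, translated by $-x$. There are at most $C^u$ shapes. If $x$ and $y$ have the same non-empty shape, translation pairs the regions in $F(x)$ with those in $F(y)$. These pairs, their converses and the identity form a bisimulation. It follows that
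$$S_n\le|\Gamma|+C^u+8wn+\big|\{x\in\Lambda_n\mid|F(x)|\ge u\}\big|.\tag{5.1}$$
The Borel–Cantelli lemma and the ergodic theorem give $\limsup_n S_n/n^2\le\theta(u)$ for each fixed $u$. Now let $u\to\infty$.

*Lower bound.* Put $K_i=2^i$ and $r_i=K_i^a$. For a fixed large $i_0$, call $x$ *exceptional* if, for some $i\ge i_0$,

- $I_{K_i}(x)$ occurs, or
- $A_{K_i}(x,y)$ occurs for some $y$ with $2r_i<|x-y|\le r_i^3$.

The probability that $x$ is exceptional is at most
$$\sum_{i\ge i_0}\Big(2^{-i}+(2r_i^3+1)^2\exp(-2^{i/4})\Big).\tag{5.2}$$
Choose $i_0\ge2$ so that this is at most $\theta/2$.

Let $X_n$ be the set of non-exceptional $x\in\Lambda_n$ that have infinite $F(x)$ and lie at distance more than $\sqrt n$ from the complement of $\Lambda_n$. By the ergodic theorem, almost surely $|X_n|\ge\theta n^2/3$ for all large $n$.

Let $n\ge r_{i_0}^2$, and let $x,y\in X_n$ satisfy $|x-y|>2r_{i_0}$. Take the largest $i\ge i_0$ with $2r_i<|x-y|$ and $r_i\le\sqrt n$. Then either $|x-y|\le2r_{i+1}$ or $|x-y|\le n<r_{i+1}^2$. In both cases $|x-y|\le r_i^3$. By Proposition 4.7, $x$ and $y$ are not CoPa-bisimilar in $\omega|\Lambda_n$. Therefore
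$$S_n\ge\frac{|X_n|}{(2r_{i_0}+1)^2},\tag{5.3}$$
which proves the lower bound. ∎

When no colour is critical, the same estimates relate $S_n$ quantitatively to the tail $\theta(u)$.

**Theorem 5.2.** *Assume* (H) *and that no colour is critical. There are $c,C>0$ such that the following hold with $\rho=\log^Cn$.*

1. *With probability $1-o(n^{-2})$, all CoPa-bisimilar pixels $x,y$ of $\omega|\Lambda_n$ that lie at distance more than $\rho$ from the complement of $\Lambda_n$, and have $|F(x)|\ge\rho$, satisfy $|x-y|\le\rho$.*
2. *For all large $n$,*
$$\frac{n^2\,\theta(\rho)}{2\rho^2}\ \le\ \mathbb E S_n\ \le\ n^2\,\theta(c\log n)+Cn\log^2n .$$

*Proof.* Take $K=\lceil\log^5n\rceil$, and take $C$ so large that $\rho\ge2K^a$. The union of the events $I_K(x)$ and $A_K(x,y)$ for $x,y\in\Lambda_n$ has probability at most $n^2e^{-K}+n^4\exp(-K^{1/4})=o(n^{-2})$. So (1) follows from Proposition 4.7.

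On the event in (1), each class contains at most $(\rho+1)^2$ pixels $x$ of the kind described there. Hence
$$\mathbb ES_n\ge\frac{(n-2\rho)^2\,\theta(\rho)-o(1)}{(\rho+1)^2}.$$
This gives the lower bound in (2) if $n^2\theta(\rho)\ge2\rho^2$. Otherwise that bound follows from $S_n\ge1$. For the upper bound, take expectations in (5.1) with $u=c\log n$ and $c$ small. ∎

### 5.2. Locating the transition

**Corollary 5.3.** *Assume* (H) *and that at most one colour is supercritical. Let $q=\max_ip_i$.*

1. *If $q<1-p_*$, then almost surely $S_n=\Theta(n^2)$.*
2. *If $q\ge1-p_*$, then almost surely $S_n=o(n^2)$.*
3. *If $q=1-p_*$, then $n^2/\log^Cn\le\mathbb ES_n\le n^2/\log^cn$ for all large $n$.*

*Proof.* Choose a colour of probability $q$ as the *background*, and call the pixels of the other colours the *foreground*. Almost surely all foreground regions are finite. So $F(0)$ contains the foreground component of $0$. If $q<1-p_*$, the foreground percolates and $\theta>0$. This proves (1).

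Let $q\ge1-p_*$. The background is supercritical, since $p_*<1/2$. For large $L$, put $L'=\lceil L^{3/\gamma}\rceil$. Let $Y$ be the union of $Q_L(0)$ and the foreground components meeting $Q_{L+1}(0)$. By (P2) and monotonicity, $Y\subseteq Q_{2L'}(0)$ with probability $1-O(1/L)$.

In that case $\partial Y$ is a connected set of background pixels of diameter at least $L$. By (P1), it lies in an infinite region, except with probability $O((L')^2e^{-cL})$. Then $F(0)$ avoids $\partial Y$, and is contained in $Q_{2L'}(0)$. Hence $\theta(u)\le Cu^{-c}$, which proves (2).

If $q=1-p_*$, there are at least two foreground colours and their probabilities sum to $p_*$. So no colour is critical. Moreover $\theta(u)\ge u^{-C}$ by (P2). Theorem 5.2 now gives (3). ∎

When two colours percolate, the largest probability no longer decides the outcome.

**Proposition 5.4.** *Let $p_*<\beta<1-p_*$. There is $\varepsilon>0$ such that $\theta=0$ whenever $p_1\ge\beta-\varepsilon$ and $p_2\ge1-\beta-\varepsilon$.*

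*Proof.* Call a site $z\in\mathbb Z^2$ *good* if $Q_{10L}(Lz)$ contains only the colours $1$ and $2$, and no monochromatic 4-path of diameter at least $L$. For the two-colour law $(\beta,1-\beta)$, the probability of being good tends to $1$ with $L$, by (P1). For fixed $L$ it is continuous in the colour probabilities. The range of dependence between sites does not depend on $L$.

By domination by a product measure [LSS97] and the Peierls argument, we can therefore choose $L$ and then $\varepsilon$ so that the following holds almost surely. Every finite set of sites is surrounded by a closed 4-path of good sites that belongs to an infinite connected set of good sites.

Let $z$ belong to such an infinite set. Lemma 2.5 applies to both colours in the box of every good site. For each colour, the large regions of adjacent good boxes overlap, because a crossing of one box has a piece of diameter at least $L$ in the other. Hence every region of diameter at least $L$ that meets $Q_{3L}(Lz)$ is infinite.

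Let $x\in Q_L(Lz)$, and let $R_0$ be its region. As long as $R_i$ is finite, it has diameter less than $L$, and $\partial R_i$ is a connected set of the other colour. Let $R_{i+1}$ be the region containing $\partial R_i$. The bounding boxes contain $x$ and grow strictly, so some $R_i$ is infinite. Every infinite self-avoiding path from $x$ meets $R_0,R_1,\dots,R_i$. Thus $F(x)$ is finite.

An infinite component of finite regions would cross one of the surrounding closed paths, and so contain such a pixel $x$. Hence $\theta=0$. ∎

For example, the law $(\frac12,\frac14,\frac14)$ gives minimal models of size $\Theta(n^2)$. The law $(\frac12,\frac12-\varepsilon,\varepsilon)$ has the same largest probability, but gives size $o(n^2)$ for small $\varepsilon$.

### 5.3. Arbitrary pictures with noise

If no colour can percolate, the pixels need not be identically distributed. Their laws may then depend on any underlying picture.

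**Theorem 5.5.** *Let $|\Gamma|\ge3$, $\eta>0$ and $q<p_*$. There is $c>0$ such that the following holds for every $n$. If the pixels of $\Lambda_n$ are independent, and $\eta\le\mathbb P(\omega(x)=i)\le q$ for all $x$ and $i$, then $\mathbb ES_n\ge cn^2$.*

*Proof.* Extend $\omega$ to $\mathbb Z^2$ by independent pixels obeying the same bounds. Each colour is dominated by site percolation with parameter $q$. So the first estimate of (P1) holds for all colours, uniformly in $x$. In particular $F(x)=\mathbb Z^2$ almost surely.

Sections 3 and 4 use only independence, the lower bound $\eta$, and the tail estimates for regions. They therefore apply, with all colours counted as subcritical and with constants depending only on $|\Gamma|$, $\eta$ and $q$. Choose $i_0$ so that (5.2) is at most $1/2$. Then $\mathbb E|X_n|\ge n^2/3$ for large $n$, and (5.3) gives the claim. Small $n$ are covered by $S_n\ge1$. ∎

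## 6. Conclusions and Future Work

For two-dimensional images with 8-adjacency and independent, identically distributed pixels satisfying (H), CoPa-minimisation gains more than a constant factor exactly when the finite regions do not percolate. If they do not, infinite regions cut the image into finite pieces, and most of these repeat. If they do, a positive fraction of the pixels is identified up to bounded distance by reachability properties alone, although these properties cannot count and have no sense of direction.

Several questions remain open. We have not shown that $S_n/n^2$ converges when $\theta>0$. With two supercritical colours the criterion is exact, but we have no explicit description of the laws for which $\theta>0$. Finally, in three dimensions a subcritical colour need not exist. The frame of a stamp can then merge with an infinite region, so treating volumetric images in general will require a different modification.
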